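\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{hypo}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Almost-global velocity tracking for multirotors with linear rotor drag\\ by memoryless feedback of coupled velocity\\ and magnetometer measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without external positioning, a multirotor still measures two body-frame velocity components through rotor drag, its vertical velocity through a barometer, and the magnetic field. We prove that a smooth, time-varying, memoryless feedback of these signals tracks a prescribed attitude and velocity exponentially from almost every initial state. It uses no observer and needs no excitation condition. We assume exact measurements, still air, a known linear drag and a non-vertical magnetic field. The reference is any feasible flight with bounded linear and angular velocities and a bounded, Lipschitz, uniformly positive thrust. The inputs are the thrust, which stays arbitrarily close to its reference value, and an unconstrained angular velocity. Among uniformly Lipschitz controllers, the barometer can be omitted exactly when the reference thrust axis moves persistently. Almost-global hovering is obtained with an explicit gain, no magnetometer, and an unknown drag coefficient that has a known positive lower bound and bounded logarithmic derivatives.
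\end{abstract}

\section{Introduction}\label{sec:intro}

A multirotor drone that loses its external positioning is typically left with an Inertial Measurement Unit (IMU), a magnetometer and a barometer. Its accelerometer senses thrust and rotor drag, and so provides the two body-frame velocity components that lie in the rotor plane \cite{ms10}. Hua, Hamel and Samson \cite{hhs17} proposed to complete them with the vertical velocity derived from the barometer. As a step towards autonomous flight they built two Riccati observers on these \emph{coupled velocity measurements}, and proved local exponential stability under uniform observability. They considered almost-global results, of the kind known when the whole velocity is measured in one frame \cite{hua16}, to be out of reach.

Related observers with large domains of convergence need further hypotheses. The one in \cite{martinsarras} neglects the Coriolis terms and assumes an upright vehicle. The one in \cite{allibert14} recovers the third body-frame velocity component from rotor power. The barometer-aided cascade of \cite{tbh26} requires a persistently exciting specific acceleration, which excludes hovering. With partial body-frame velocity and a barometer, the guarantee of \cite{tbh25} is again local. As for the closed loop, \cite{ms10} explains by a linear analysis near hovering why accelerometer feedback works. Nonlinear controllers that use vector measurements directly are given in \cite{trb12}, for the attitude alone, and in \cite{rt12}, with GPS.

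The present paper asks whether the sensors of \cite{hhs17} suffice to bring the vehicle onto a prescribed flight from an arbitrary state. An observer does not settle this question. Its hypotheses (bounded speed, upright attitude, excitation) concern the actual motion, which the feedback has yet to produce. Moreover, rotor drag does not act along the thrust axis. An inverted vehicle can therefore accelerate without bound, and its barometric thrust loop then acts with the wrong sign.

We prove the following results for exact measurements in still air, with no limit imposed on the angular velocity.
\begin{itemize}
\item For a known linear drag and a non-vertical magnetic field, every feasible flight with bounded velocities and a bounded, Lipschitz, uniformly positive thrust is tracked almost globally by a feedback that has no internal state (Theorem \ref{thm:main}). The flight may contain inverted phases. The result extends to torque inputs, with a feedback defined outside a set of measure zero (Corollary \ref{cor:torque}).
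\item In the same setting, and among uniformly Lipschitz controllers, the barometer can be omitted if and only if the reference thrust axis moves persistently (Theorem \ref{thm:baro}).
\item The classical use of the accelerometer as an inclinometer, with an ideal attitude loop and a barometric thrust loop, stabilises hovering almost globally under an explicit gain condition. The drag coefficient may be unknown and state-dependent, provided it has a known positive lower bound and bounded logarithmic derivatives (Theorem \ref{thm:hover}).
\end{itemize}
To our knowledge these are the first almost-global closed-loop results for this set of sensors.

The tracking law makes the thrust axis wobble when the measurements disagree with the reference. Rotor drag then acts in every direction, so the speed is bounded, and at bounded speed the accelerometer does indicate gravity on average. The amplitude of the wobble has to be remembered. It is stored in the two attitude coordinates that the magnetometer reads, so the controller needs no memory of its own. Excitation that vanishes with the error is a classical device of nonholonomic control \cite{samson95}, and filtered output norms are used to select a controller in \cite{prieurteel}. The absorption of part of the drag into the thrust is as in \cite{kai17}.

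Section \ref{sec:prelim} sets out the model and the control objective. The tracking law is given in Section \ref{sec:design} and analysed in Section \ref{sec:analysis}. Section \ref{sec:hover} treats hovering with unknown drag, and Section \ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}
\noindent$\bullet$ $e_1,e_2,e_3$ are the coordinate vectors of $\mathbb R^3$, $z_i$ is the $i$th component of $z$, and $[u]_\times z=u\times z$. For $u$ in the unit sphere $S^2$ we write $\pi_u\triangleq I_3-uu^\top$.

\noindent$\bullet$ $R\in\mathrm{SO}(3)$ maps body-frame coordinates to inertial coordinates, whose third axis points down. The linear velocity is $v$ in the inertial frame and $V=R^\top v$ in the body frame. The body-frame angular velocity is $\Omega$, and $g>0$ is the gravity constant.

\noindent$\bullet$ ``Null'' and ``almost every'' refer to the product of the Haar and Lebesgue measures. $D^+$ is the upper right derivative.

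\noindent$\bullet$ $\sat:\mathbb R\to[-2,2]$ is a fixed smooth odd function with $0\le\sat'\le1$ and $\sat(s)=s$ on $[-1,1]$.

\subsection{System equations and measurements}
We use the linear rotor drag model of \cite{ms10}, which motivates \cite{hhs17}:
\begin{equation}\label{model}
\dot R=R[\Omega]_\times,\qquad \dot v=ge_3+Ra,\qquad a=-Te_3-k\pi_{e_3}V .
\end{equation}
Here $a$ is the accelerometer reading and $T$ is the thrust per unit mass. The drag coefficient $k>0$ is a known constant, except in Section \ref{sec:hover}. As in \cite{hhms09}, the inputs are $T$ and $\Omega$. The measurements are
\begin{equation}\label{meas}
y=(V_1,\;V_2,\;v_3,\;m_{\mathcal B}),\qquad m_{\mathcal B}=R^\top m ,
\end{equation}
where the known direction $m\in S^2$ of the magnetic field satisfies $m\times e_3\neq0$. Note that $V_i=-a_i/k$ for $i=1,2$.

\subsection{Reference flights and control objective}
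\begin{hypo}\label{hyp:ref}
The reference $(R_r,v_r)$ solves \eqref{model} on $[0,\infty)$ with inputs $(\Omega_r,T_r)$. The function $\Omega_r$ is continuous and bounded, $T_r$ is Lipschitz and bounded, $|v_r|\le v_{max}$, and $T_r\ge T_{min}>0$.
\end{hypo}
Hovering, and level straight or circular flight at any constant speed, are examples. We write $b\triangleq R_re_3$ for the reference thrust axis. The \emph{data} are $g,k,m$ and the bounds in Assumption \ref{hyp:ref}.

\begin{defi}
A feedback tracks the reference almost globally if the closed-loop solutions exist for all $t\ge0$, the reference is locally exponentially stable uniformly in the initial time, and $\|R-R_r\|+|v-v_r|$ tends to zero exponentially for almost every initial state.
\end{defi}
For a smooth feedback the exceptional set cannot be empty. Otherwise, by compactness and uniform stability, the flow would carry $\mathrm{SO}(3)\times\{0\}$ into a small ball in finite time, and $\mathrm{SO}(3)$ would be contractible (cf.\ \cite{bhat}).

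A vehicle with positive thrust and bounded speed cannot keep its thrust axis fixed and horizontal. The next lemma quantifies this fact, which takes the place of an excitation hypothesis.

\begin{lem}\label{lem:exc}
There are $\Theta\ge1$ and $C,c>0$, depending only on the data, such that
\begin{equation}\label{obs}
\max_I|z|\le C\int_I\big(|\pi_dz|+|z_3|+|\dot z|\big)\,dt
\end{equation}
for every interval $I\subset[0,\infty)$ of length $\Theta$, every continuous $d:I\to S^2$ with $|d-b|\le c$, and every $C^1$ function $z:I\to\mathbb R^3$.
\end{lem}
\noindent(See Appendix \ref{app:exc}.)

\section{Control design}\label{sec:design}

\subsection{Error coordinates}
Let $E\triangleq RR_r^\top$ and $M\triangleq R_rm_{\mathcal B}=E^\top m$. For $M\ne-m$ define
\[
\xi\triangleq\frac{M\times m}{1+m^\top M}\in m^\perp,\qquad
S\triangleq I_3+\frac{2}{1+|\xi|^2}\big([\xi]_\times+[\xi]_\times^2\big),\qquad d\triangleq Sb .
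\]
The rotation $S$ has Gibbs vector $\xi$ and maps $M$ to $m$. Also $1+m^\top M=2/(1+|\xi|^2)$ and $|d-b|\le2|\xi|$. Since $ES^\top$ fixes $m$, there is a unique $\phi\in\mathbb R/2\pi\mathbb Z$ such that
\[
R=\Phi SR_r,\qquad \Phi\triangleq\exp(\phi[m]_\times).
\]
Set $x\triangleq\Phi^\top v-v_r$ and $\Gamma\triangleq\Phi^\top e_3$. Then $(x,\xi,\phi)$ are coordinates on $\{M\ne-m\}$ in which the reference is the origin. The angle $\phi$ is not measured. The vectors $\xi$ and $d$ are functions of $(t,y)$, and so are the residuals
\begin{equation}\label{resid}
p\triangleq SR_r\pi_{e_3}V-\pi_dv_r=\pi_dx,\qquad
\zeta\triangleq v_3-v_{r,3}=x_3+(\Gamma-e_3)^\top(x+v_r).
\end{equation}
With $n_0\triangleq(m\times e_3)/|m\times e_3|$ and $g_0\triangleq g|m\times e_3|$ one has
\begin{equation}\label{gamma}
g\,n_0^\top(\Gamma-e_3)=-g_0\sin\phi,\qquad |\Gamma-e_3|=2|m\times e_3|\,|\sin(\phi/2)| .
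\end{equation}
Finally, write $\Omega=\Omega_r+R_r^\top\omega$, so that $\dot E=E[\omega]_\times$. The kinematics of the Gibbs vector give
\begin{equation}\label{kin}
\omega=\dot\phi\,M+(1+m^\top M)\big(\dot\xi-\xi\times\dot\xi\big).
\end{equation}

\subsection{Feedback law}
The law has five positive gains $r,\alpha,\delta,\nu,\eps$. Put
\[
\kappa\triangleq\alpha^{5/2},\qquad n(t)\triangleq\exp(\nu t[m]_\times)n_0,\qquad F\triangleq T_r-kb^\top v_r,
\]
and define the following functions of $(t,y)$:
\begin{equation}\label{aux}
\begin{aligned}
Y&\triangleq|p|^2+\zeta^2, & \psi&\triangleq Y-r^2\sat(Y/r^2), & \tau&\triangleq r\sat(\kappa d_3\zeta/r),\\
w&\triangleq-F\,\pi_bd/(b^\top d), & f&\triangleq-kp-\tau d+w, & \sigma&\triangleq-\eps\sat(\eps\,n_0^\top f).
\end{aligned}
\end{equation}
Thus $\psi\ge0$, $Y\le\psi+2r^2$, and $\psi=0$ when $Y\le r^2$. Let $\varrho\in[0,1]$ be a smooth function of $|\xi|$ that equals $1$ for $|\xi|\le2\alpha$ and $0$ for $|\xi|\ge3\alpha$. The feedback is
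\begin{equation}\label{law}
\left\{\begin{aligned}
T&=T_r+\varrho\Big(k(d-b)^\top v_r+\frac{F}{b^\top d}-F+\tau\Big),\\
\omega&=\delta\,m\times M+\nu(M-m)+\varrho\Big(\sigma M+\psi\,(1+m^\top M)(\alpha n-\xi-\alpha\,\xi\times n)\Big).
\end{aligned}\right.
\end{equation}
The terms multiplied by $\varrho$ are extended by zero outside its support. For small $\alpha$ the law is then smooth in $y$ everywhere, including at $M=-m$, and continuous in $t$.

In \eqref{kin}, the choice $\dot\xi=-\delta\xi$ produces $\delta\,m\times M$, and $\dot\xi=\nu\,m\times\xi$ produces $\nu(M-m)$. Hence, with $\eta\triangleq\exp(-\nu t[m]_\times)\xi$, the closed-loop attitude obeys
\begin{equation}\label{clatt}
\dot\eta=-\delta\eta+\varrho\,\psi\,(\alpha n_0-\eta),\qquad \dot\phi=\varrho\,\sigma .
\end{equation}
Moreover $\Phi^\top Ra=-kp-kv_r-(T-kd^\top v_r)d$ and $\dot v_r=ge_3-kv_r-Fb$. For $|\xi|\le2\alpha$ the law gives $T-kd^\top v_r=F/(b^\top d)+\tau$, so that
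\begin{equation}\label{clx}
\dot x=f+g(\Gamma-e_3)-\dot\phi\;m\times(x+v_r),\qquad f=-k\pi_dx-\tau d+w .
\end{equation}
A persistent residual drives $\xi$ close to the rotating vector $\alpha n(t)$, which is the wobble. Without residual, $\xi$ decays at the slow rate $\delta$. The vector $f$ is the rotated accelerometer reading minus its reference value, and $\sigma$ uses it to correct $\phi$.

\begin{thm}\label{thm:main}
Consider \eqref{model}--\eqref{meas} with $k$ a known constant and $m\times e_3\ne0$, under Assumption \ref{hyp:ref}. For every $T_*>0$ there are gains, depending only on $T_*$ and the data, such that \eqref{law} tracks the reference almost globally and $|T-T_r|\le T_*$ at all times.
\end{thm}

In particular the thrust can be kept positive, and within any interval that the reference respects with a margin.

\begin{cor}\label{cor:torque}
In the setting of Theorem \ref{thm:main}, let $\Omega_r$ be $C^1$. Let $\Omega$ be a measured state that obeys Euler's equation, with known inertia and an unconstrained control torque. Then a memoryless feedback of $(y,\Omega)$ tracks the reference almost globally, with the same thrust bound. It is defined and smooth in $(y,\Omega)$ on the forward invariant set $\{M\ne-m\}$.
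\end{cor}
\noindent(See Appendix \ref{app:torque}.)

\section{Stability analysis}\label{sec:analysis}

The numbers $r,\alpha,\delta,1/\nu,\eps\in(0,1)$ are chosen in this order, each sufficiently small given the preceding ones. The positive constants $C,c$ depend only on the data and, once it is fixed, on $r$. The constant $K$ may also depend on $\alpha$. None of them depends on $\delta,\nu,\eps$ or on the solution, and their values may change from line to line.

\subsection{Damping and detection}
The first lemma states that the wobble makes the drag act in all directions.

\begin{lem}\label{lem:wobble}
Let $\alpha$ be small and $\nu\ge\alpha^{-2}$. The transition matrix $\Psi$ of $\dot z=-k\pi_dz$ satisfies $\|\Psi(t,s)\|\le1$ for $t\ge s$. If $|\eta-\alpha n_0|\le\alpha/8$ on $[t,t+1]$, then $\|\Psi(t+1,t)\|\le1-c\alpha^2$.
\end{lem}
\noindent(See Appendix \ref{app:wobble}.)

The second describes the barometric loop when the attitude error is small.

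\begin{lem}\label{lem:loop}
Let $\alpha$ be small, and let $d(t)\in S^2$ be continuous with $|d-b|\le4\alpha$. Suppose that
\[
\dot z=-k\pi_dz-\kappa d_3z_3\,d+u,\qquad |u|\le U_1,\qquad |d^\top u|\le U_2 .
\]
Then $|z(t+\Theta)|^2\le(1-c\kappa)|z(t)|^2+C(U_1^2+U_2^2/\kappa)$.
\end{lem}
\noindent(See Appendix \ref{app:loop}.)

The choice $\kappa=\alpha^{5/2}$ serves two purposes. Since $\kappa\ll\alpha^2$, the wobble dominates the barometric loop when the latter has the wrong sign. Since $\kappa\gg\alpha^3$, the loop dominates the axial disturbance caused by the wobble, which can then die out.

The third lemma states that a large error cannot go unnoticed.

\begin{lem}\label{lem:detect}
There are $\Theta_1\ge\Theta$ and $X>0$, depending only on the data, with the following property for small $r,\eps$ and small $\alpha\le r$. Let \eqref{clx} hold on an interval $I$ of length $\Theta_1$, with $|\xi|\le2\alpha$ and $|\dot\phi|\le3\eps$. If $\int_I\psi\,dt\le r^2$, then $\cos\phi>0$ and $|x|\le X$ on $I$.
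\end{lem}
\noindent(See Appendix \ref{app:detect}.)

\subsection{Proof of Theorem \ref{thm:main}}
Fix $r\le T_*/4$ as in Lemma \ref{lem:detect}.

\medskip\noindent{\bf Step 1: The measured part of the attitude.}
We have $|T-T_r|\le C\alpha+2r\le T_*$. Since $D^+|v|\le g+|T|$, all solutions exist on $[0,\infty)$. Discard the null set of initial states with $M=-m$. By \eqref{clatt}, $D^+|\xi|\le-\delta|\xi|$ whenever $|\xi|\ge\alpha$. Thus $M$ never reaches $-m$, and after a finite time $|\xi|\le2\alpha$ for ever. We work after that time, so that $\varrho=1$, $|\dot\phi|\le3\eps$, and \eqref{clx} holds.

Call a time interval \emph{active} if $\int_I\psi\,dt>r^2$ on each of its subintervals $I$ of length $\Theta_1$. The difference $\tilde\eta=\eta-\alpha n_0$ satisfies $\dot{\tilde\eta}=-\psi\tilde\eta-\delta\eta$. Hence, for $s\le t$ in an active interval that starts at $t_1$,
\begin{equation}\label{attack}
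\exp\Big(-\int_s^t\psi\Big)\le Ce^{-c(t-s)},\qquad
|\eta(t)-\alpha n_0|\le C\alpha\big(e^{-c(t-t_1)}+\delta\big).
\end{equation}
For small $\delta$ the last bound is at most $\alpha/8$ once $t\ge t_1+\Theta_2$, where $\Theta_2$ depends only on the data and $r$.

\medskip\noindent{\bf Step 2: A bound on the speed.}
By \eqref{clx}, $D^+|x|\le C_0$ for a constant $C_0$ of type $C$. Let $X_1=X+C_0(\Theta_2+1)$, and suppose that $|x(t)|>X_1$ at some large time $t$. Then $|x|>X$ on $[t-\Theta_2-1,t]$, so this interval is active by Lemma \ref{lem:detect}. By \eqref{attack}, Lemma \ref{lem:wobble} applies on $[t-1,t]$. Variation of constants in \eqref{clx} gives
\[
|x(t)|\le(1-c\alpha^2+3\eps)\,|x(t-1)|+C .
\]
For small $\eps$ we deduce that $|x(t)|\le\max\{X_1,(1-c\alpha^2/2)|x(t-1)|+C\}$ for all large $t$. The solution therefore eventually remains in
\[
\mathcal A\triangleq\{|\xi|\le2\alpha,\ |x|\le C_1\alpha^{-2}\},
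\]
with $C_1$ of type $C$. On $\mathcal A$ we have $\kappa|\zeta|\le C\sqrt\alpha\le r$ and $\eps|f|\le1$. Thus $\tau=\kappa d_3\zeta$ and $\sigma=-\eps^2n_0^\top f$ there.

\medskip\noindent{\bf Step 3: The unmeasured angle.}
Replace $\phi$ by the coordinate $\theta\triangleq\phi+\eps^2n_0^\top x$. By \eqref{gamma} and \eqref{clx}, the terms $\eps^2n_0^\top f$ cancel in $\dot\theta$. On $\mathcal A$ this leaves
\begin{equation}\label{theta}
\dot\theta=-\eps^2g_0\sin\theta+\eps^4G,
\end{equation}
where
\[
G=g_0\,n_0^\top x\int_0^1\cos(\theta-s\eps^2n_0^\top x)\,ds+(n_0^\top f)\;n_0^\top\big(m\times(x+v_r)\big).
\]
As functions of $(x,\xi,\theta)$ on $\mathcal A$, the quantities $G,f,\psi$ vanish at the origin, are bounded by $K$, and are $K$-Lipschitz, uniformly in $t$. They do not involve $n(t)$, so these bounds are indeed independent of $\nu$.

Wherever $|\sin\theta|\ge2K\eps^2/g_0$, equation \eqref{theta} gives $\frac{d}{dt}\cos\theta\ge\frac12\eps^2g_0\sin^2\theta$. After enlarging $K$, one of the following therefore holds for all large $t$:
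\[
\text{(a)}\quad|\theta|\le K\eps^2,\qquad\qquad\text{(b)}\quad|\theta-\pi|\le K\eps^2 .
\]

\noindent{\bf Step 4: Convergence in case (a).}
We first show that $\psi$ eventually vanishes. Since $d=b+2\xi\times b+O(\alpha^2)$,
\[
w=w^{(1)}+w^{(2)},\qquad w^{(1)}=-2F\,\xi\times b,\qquad b^\top w^{(2)}=0,\qquad |w^{(2)}|\le C\alpha^2 .
\]
In particular $|d^\top w^{(2)}|=|(d-b)^\top w^{(2)}|\le C\alpha^3$. Now $\xi=\cos(\nu t)\,\eta+\sin(\nu t)\,m\times\eta$ with $|\dot\eta|\le K$, and $Fb$ is bounded and Lipschitz. For large $t_0$, an integration by parts shows that
\[
q(t)\triangleq\int_{t_0}^te^{s-t}w^{(1)}(s)\,ds\qquad\text{satisfies}\qquad|q|\le K/\nu .
\]
Put $z=x-q$. From $\dot q=-q+w^{(1)}$, \eqref{resid}, \eqref{clx} and (a) we obtain
\[
\dot z=-k\pi_dz-\kappa d_3z_3\,d+w^{(2)}+u,\qquad |u|\le K(\nu^{-1}+\eps^2)\le\alpha^3 .
\]
Lemma \ref{lem:loop} yields $\limsup|z|^2\le C(\alpha^4/\kappa+\alpha^6/\kappa^2)\le C\alpha$. Hence, for all large $t$, we have $Y\le C\alpha\le r^2$ and $\psi=0$.

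Now consider any state in $\mathcal A$ with $\psi=0$ and $|\theta|\le1$. At such a state
\[
\dot x=A(t)x+u,\qquad A\triangleq-k\pi_b-\kappa b_3\,be_3^\top,\qquad |u|\le K(|\theta|+|\xi|+\eps^2|x|).
\]
By Lemma \ref{lem:loop} with $d=b$, the system $\dot z=A(t)z$ is uniformly exponentially stable. So there is a symmetric $P(t)$ with $K^{-1}I_3\le P\le KI_3$ and $\dot P+A^\top P+PA=-I_3$. Writing $|x|_P=(x^\top Px)^{1/2}$, we have
\begin{align*}
D^+|x|_P&\le-K^{-1}|x|+K(|\theta|+|\xi|+\eps^2|x|),\qquad D^+|\xi|=-\delta|\xi|,\\
D^+|\theta|&\le-\tfrac12\eps^2g_0|\theta|+K\eps^4(|x|+|\xi|+|\theta|).
\end{align*}
For small $\eps$ these combine into
\begin{equation}\label{lyap}
D^+\mathcal L\le-\tfrac14\eps^2g_0\,\mathcal L,\qquad \mathcal L\triangleq|\theta|+|\xi|+\eps^3|x|_P .
\end{equation}
Every solution of type (a) thus converges exponentially. Inequality \eqref{lyap} also holds on a fixed neighbourhood of the origin, which proves uniform local exponential stability.

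\medskip\noindent{\bf Step 5: Case (b) has measure zero.}
In case (b) we eventually have $\cos\phi<0$, so a half-line of times is active. By \eqref{attack}, eventually $|\eta-\alpha n_0|\le C_2\alpha\delta$, with $C_2$ of type $C$. We take $\delta\le1/(8C_2)$. For $j\in\mathbb N$, let $\mathcal N_j$ be the set of states at time $j$ whose solutions stay in $\mathcal A$ and satisfy
\[
|\theta-\pi|\le\tfrac12,\qquad|\eta-\alpha n_0|\le C_2\alpha\delta\qquad\text{for all }t\ge j .
\]
The flow from time $0$ to time $j$ is a diffeomorphism onto its image. It therefore suffices to show that each $\mathcal N_j$ is null.

Take two solutions issued from $\mathcal N_j$, the second marked by a prime. For both, $[j,\infty)$ is active. Let $\Delta$ denote their difference and $\|\cdot\|_\infty$ the supremum over $[j,\infty)$. Put
\[
\mathcal D\triangleq\|\Delta x\|_\infty+\|\Delta\xi\|_\infty+\|\Delta\theta\|_\infty<\infty .
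\]
By \eqref{theta}, $\Delta\dot\theta=\eps^2g_0\gamma(t)\Delta\theta+\eps^4\Delta G$ with $\gamma\ge1/2$. Since $\Delta\theta$ is bounded, integration backwards from infinity gives
\begin{equation}\label{d1}
\|\Delta\theta\|_\infty\le2\eps^2g_0^{-1}\|\Delta G\|_\infty\le K\eps\,\mathcal D .
\end{equation}
Next, $\Delta\dot\eta=-(\delta+\psi)\Delta\eta+(\alpha n_0-\eta')\Delta\psi$ and $|\Delta\xi|=|\Delta\eta|$. By \eqref{attack},
\begin{equation}\label{d2}
\|\Delta\xi\|_\infty\le C|\Delta\xi(j)|+K\delta\,\mathcal D .
\end{equation}
Finally, $\Delta\dot x=-k\pi_d\Delta x+u$ with $|u|\le\kappa|\Delta x|+K(|\Delta\xi|+|\Delta\theta|+\eps\mathcal D)$. Lemma \ref{lem:wobble} gives $\int_j^t\|\Psi(t,s)\|\,ds\le C\alpha^{-2}$, whence
\begin{equation}\label{d3}
\|\Delta x\|_\infty\le|\Delta x(j)|+C\sqrt\alpha\,\mathcal D+K\big(\|\Delta\xi\|_\infty+\|\Delta\theta\|_\infty+\eps\mathcal D\big).
\end{equation}
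Together, \eqref{d1}--\eqref{d3} imply
\[
\mathcal D\le K\big(|\Delta x(j)|+|\Delta\xi(j)|\big)+(C\sqrt\alpha+K\delta+K\eps)\,\mathcal D .
\]
Our order of choice makes the last coefficient at most $1/2$. Hence $|\Delta\theta(j)|\le2K(|\Delta x(j)|+|\Delta\xi(j)|)$. So $\mathcal N_j$ lies in the graph of a Lipschitz function of $(x,\xi)$, and is null. \hfill$\square$

\subsection{When the barometer is needed}
We say that the reference thrust axis \emph{moves persistently} if there are $\bar\Theta,\bar\mu>0$ such that
\begin{equation}\label{PE}
\int_t^{t+\bar\Theta}|\pi_{b(s)}z|\,ds\ge\bar\mu|z|\qquad\text{for all }t\ge0,\ z\in\mathbb R^3 .
\end{equation}
A \emph{barometer-free controller} has a finite-dimensional state $x_c$, possibly empty, and assigns $(\dot x_c,\Omega,T)$ as a continuous function of $(t,x_c,V_1,V_2,m_{\mathcal B})$. We require that the closed loop have a solution $(R_r,v_r,x_{c,r})$. We also require that this function be Lipschitz, uniformly in $t$, in a tube of fixed radius about that solution.

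\begin{thm}\label{thm:baro}
Assume the setting of Theorem \ref{thm:main}.
\begin{enumerate}
\item If \eqref{PE} holds, then \eqref{law} with $\psi$ and $\tau$ replaced by zero is a barometer-free controller that tracks the reference almost globally, for suitable gains.
\item If \eqref{PE} fails, no barometer-free controller makes $(R_r,v_r,x_{c,r})$ uniformly asymptotically stable, even locally.
\end{enumerate}
\end{thm}
\noindent(See Appendix \ref{app:baro}.)

\section{Hovering with unknown drag}\label{sec:hover}

If the objective is only to hover, with free heading, a much simpler law suffices. It uses neither the magnetometer nor the value of $k$:
\begin{equation}\label{hoverlaw}
\Omega=\frac1\ell\,a\times e_3,\qquad T=h(v_3).
\end{equation}
This is an idealisation of the usual autopilot. A complementary filter \cite{mhp08} that treats $-a/g$ as a measurement of $R^\top e_3$, with gain $g/\ell$, reads $\dot{\hat\gamma}=-\Omega\times\hat\gamma-\pi_{\hat\gamma}a/\ell$. An attitude loop that holds $\hat\gamma\equiv e_3$ with zero yaw rate imposes exactly the first equation of \eqref{hoverlaw}.

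\begin{hypo}\label{hyp:hover}
In \eqref{model}, $k=k(t,V,T)\ge k_0>0$ is $C^1$, and the first derivatives of $\ln k$ are bounded. The function $h:\mathbb R\to[0,T_{max}]$ is $C^1$ and nondecreasing, with $h'$ bounded, $h(0)=g$ and $h'(0)>0$.
\end{hypo}

\begin{thm}\label{thm:hover}
Under Assumption \ref{hyp:hover}, let
\begin{equation}\label{gain}
\ell>\frac{T_{max}^2}{g\,k_0}.
\end{equation}
Then \eqref{hoverlaw} makes the set $\{Re_3=e_3,\ v=0\}$ locally exponentially stable, and $(Re_3,v)\to(e_3,0)$ exponentially for almost every initial state. Along every other solution, $R_{3,3}<0$ for all large $t$ and $v_3\to+\infty$.
\end{thm}
\noindent(See Appendix \ref{app:hover}.)

\begin{rem}
For $T_{max}=1.2\,g$ and $k_0=0.25\,s^{-1}$, condition \eqref{gain} allows any filter gain $g/\ell\le0.17\,s^{-1}$. Assumption \ref{hyp:hover} covers drag forces that grow quadratically with the speed, and any maximal thrust-to-weight ratio above one.
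\end{rem}

\section{Conclusions}\label{sec:concl}
For the linear rotor drag model, coupled velocity measurements and a magnetometer suffice to track almost globally every flight that satisfies Assumption \ref{hyp:ref}, with no observer. Position is not measured, and its error only converges to a constant. The gains of Theorem \ref{thm:main} come from a conservative separation of scales and are not a practical tuning, whereas the condition of Theorem \ref{thm:hover} is explicit. Sensor noise, biases, wind and limits on the angular velocity have not been treated.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:exc}}\label{app:exc}
Let $\Theta=\max\{1,(2v_{max}+1)/T_{min}\}$. We claim that there is $\mu>0$ such that $\int_I(|\pi_bz|+|z_3|)\,dt\ge\mu$ for every constant unit vector $z$.

If $b^\top z$ vanishes somewhere in $I$, then $|\pi_bz|=1$ there, and the claim follows because $b$ is Lipschitz. Otherwise we may assume that $b^\top z>0$ on $I$, so that $b^\top z\ge1-|\pi_bz|$. Then
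\[
z^\top\dot v_r=gz_3-T_rb^\top z-kv_r^\top\pi_bz\le g|z_3|-T_{min}+(T_{min}+kv_{max})|\pi_bz| .
\]
Integration over $I$ gives $1\le\int_I\big(g|z_3|+(T_{min}+kv_{max})|\pi_bz|\big)dt$, which proves the claim.

Since $\|\pi_d-\pi_b\|\le2|d-b|$, the claim holds with $d$ and $\mu/2$ in place of $b$ and $\mu$ when $|d-b|\le\mu/(4\Theta)$. For a function $z(\cdot)$, apply it to the constant vector $z(t^*)$, where $t^*$ maximises $|z|$. The bound $|z(t)-z(t^*)|\le\int_I|\dot z|$ then gives \eqref{obs}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:wobble}}\label{app:wobble}
The first statement follows from $\frac{d}{dt}|z|^2=-2k|\pi_dz|^2$.

On a period $[t',t'+2\pi/\nu]\subset[t,t+1]$ we have, with $\bar b=b(t')$,
\[
|d(s)-\bar b-2\alpha\,n(s)\times\bar b|\le\alpha/4+C\alpha^2\le\alpha/2 .
\]
For $s$ in the first half of the period put $d^*(s)=d(s+\pi/\nu)$. Since $n(s+\pi/\nu)=-n(s)$,
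\[
|d-d^*|\ge4\alpha|n\times\bar b|^2-\alpha .
\]
The mean of $|n\times\bar b|^2$ over a half-period is $1-\frac12|\pi_m\bar b|^2\ge\frac12$. So the mean of $|d-d^*|$ is at least $\alpha$.

For unit vectors $u,u'$ one has $|u\times u'|=\|uu^\top-u'u'^\top\|$. For any unit $z$, the triangle inequality and $d^\top d^*>0$ therefore give
\[
|\pi_dz|+|\pi_{d^*}z|\ge|d\times d^*|\ge|d-d^*|/2 .
\]
Thus the mean of $|\pi_dz|$ over a period is at least $\alpha/4$. Whole periods fill at least half of $[t,t+1]$, so $\int_t^{t+1}|\pi_dz|\ge\alpha|z|/8$ for every constant $z$.

A solution $z(\cdot)$ satisfies $|z(s)-z(t)|\le k\int_t^{t+1}|\pi_dz|$ on $[t,t+1]$. Hence $\alpha|z(t)|/8\le(1+k)\int_t^{t+1}|\pi_dz|$. By the Cauchy--Schwarz inequality,
\[
|z(t+1)|^2=|z(t)|^2-2k\int_t^{t+1}|\pi_dz|^2\le\Big(1-\frac{k\alpha^2}{32(1+k)^2}\Big)|z(t)|^2 ,
\]
which is the second statement. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:loop}}\label{app:loop}
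Take $\alpha$ so small that $\kappa\le k/2$ and Lemma \ref{lem:exc} applies. The identity $d_3\,d^\top z=z_3-e_3^\top\pi_dz$ gives
\begin{align*}
\tfrac{d}{dt}|z|^2&\le-(2k-\kappa)|\pi_dz|^2-\kappa z_3^2+2U_1|\pi_dz|+2U_2|z|\\
&\le-\kappa\big(|\pi_dz|^2+z_3^2\big)+U_1^2/k+2U_2|z| .
\end{align*}
Let $I=[t,t+\Theta]$ and $N=\max_I|z|$. By \eqref{obs} and the equation for $\dot z$,
\[
N^2\le C\int_I\big(|\pi_dz|^2+z_3^2\big)+CU_1^2 .
\]
Therefore $|z(t+\Theta)|^2\le|z(t)|^2-2c\kappa N^2+CU_1^2+CU_2N$. We conclude with $CU_2N\le c\kappa N^2+C'U_2^2/\kappa$ and $N\ge|z(t)|$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:detect}}\label{app:detect}
In this proof $C$ depends only on the data. The mean of $Y$ over $I$ is at most $3r^2$. As $|\tau|\le2r$ and $|w|\le C\alpha\le Cr$, the means of $|p|$, $|\zeta|$ and $|f|$ are at most $Cr$. The first and the last third of $I$ each contain a time at which $|\zeta|\le3r$. At these two times $|\Gamma^\top x|\le3r+2v_{max}$.

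From $\dot\Gamma=-\dot\phi\,m\times\Gamma$ and \eqref{clx},
\[
\tfrac{d}{dt}(\Gamma^\top x)=g(1-\Gamma_3)+\Gamma^\top f-\dot\phi\;\Gamma^\top(m\times v_r).
\]
Integrating between the two times, and using $|\dot\Gamma|\le3\eps$, we get
\[
\max_I|\Gamma-e_3|^2=2\max_I(1-\Gamma_3)\le C\big(\Theta_1^{-1}+r+\eps\Theta_1\big).
\]
Given $\gamma_0\in(0,1)$, we can thus ensure $|\Gamma-e_3|\le\gamma_0$ on $I$ by taking $\Theta_1$ large and then $r,\eps$ small. If $\gamma_0\le|m\times e_3|$, then $\cos\phi>0$ by \eqref{gamma}.

Let $N$ be the maximum of $|x|$ on a subinterval of length $\Theta$. There, \eqref{resid} and \eqref{clx} give
\[
|x_3|\le|\zeta|+\gamma_0(N+v_{max}),\qquad|\dot x|\le|f|+g\gamma_0+3\eps(N+v_{max}).
\]
By \eqref{obs}, $N\le C(1+\Theta_1)+C(\gamma_0+\eps)N$. Choosing $\gamma_0$ and $\eps$ with $C(\gamma_0+\eps)\le1/2$ gives $N\le X\triangleq2C(1+\Theta_1)$. \hfill$\square$

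\subsection{Proof of Corollary \ref{cor:torque}}\label{app:torque}
Equation \eqref{kin} does not contain $\phi$. Hence $\dot\xi$ and $\dot\phi$ are functions of $(t,m_{\mathcal B},\Omega)$, and the torque can assign $\ddot\xi$ and $\ddot\phi$ using only these variables. Put $\chi=\eta+\dot\eta$ and $\varsigma=\dot\phi/\eps^2$. Keep the thrust of \eqref{law}, and choose the torque so that \eqref{clatt} is replaced by
\[
\dot\chi=-\delta\chi+\varrho\psi(\alpha n_0-\chi),\qquad\dot\eta=-\eta+\chi,\qquad
\dot\varsigma=-\varsigma+\varrho\sigma/\eps^2,\qquad\dot\phi=\eps^2\varsigma .
\]
This inserts two stable first-order filters and leaves \eqref{clx} unchanged. We go through the five steps of the proof of Theorem \ref{thm:main}.

\emph{Steps 1 and 2.} The variables $\chi,\eta,\varsigma$ are bounded, so solutions are complete and stay in $\{M\ne-m\}$. Eventually $|\chi|\le\alpha$, $|\xi|\le2\alpha$ and $|\dot\phi|\le3\eps$. Estimate \eqref{attack} holds for $\chi$, and hence for $\eta$ with other constants. Step 2 uses nothing else.

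\emph{Step 3.} On $\mathcal A$ we have $\dot\varsigma=-\varsigma-n_0^\top f$, so eventually $|\varsigma|\le K$. We add this bound to the definition of $\mathcal A$. With $\theta\triangleq\phi+\eps^2(\varsigma+n_0^\top x)$,
\[
\dot\theta=-\eps^2g_0\sin\phi-\eps^4\varsigma\,n_0^\top\big(m\times(x+v_r)\big).
\]
This is \eqref{theta}, with a function $G$ that has the same properties in the variables $(x,\xi,\theta,\varsigma)$.

\emph{Step 4.} The proof that $\psi$ eventually vanishes is unchanged. When $\psi=0$,
\[
D^+|\chi|=-\delta|\chi|,\qquad D^+|\xi|\le-|\xi|+|\chi|,\qquad D^+|\varsigma|\le-\tfrac12|\varsigma|+K(|x|+|\xi|+|\theta|).
\]
The bounds on $D^+|x|_P$ and $D^+|\theta|$ gain the terms $K\eps^2|\varsigma|$ and $K\eps^4|\varsigma|$. So the inequality in \eqref{lyap} holds for $\mathcal L+2|\chi|/\delta+\eps^{7/2}|\varsigma|$.

\emph{Step 5.} Add $|\chi-\alpha n_0|\le C_2\alpha\delta$ to the definition of $\mathcal N_j$, and add $\eps\|\Delta\varsigma\|_\infty$ to $\mathcal D$. Then \eqref{d1} and \eqref{d3} hold as written, and \eqref{d2} holds with $\chi$ in place of $\xi$. The two filters give
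\[
\|\Delta\xi\|_\infty\le|\Delta\xi(j)|+\|\Delta\chi\|_\infty,\qquad
\eps\|\Delta\varsigma\|_\infty\le|\Delta\varsigma(j)|+K\eps\mathcal D .
\]
As before, on $\mathcal N_j$ the angle $\theta$ is a Lipschitz function of the other coordinates. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:baro}}\label{app:baro}
\noindent{\bf Case 1.} Constants may now depend on $\bar\Theta$ and $\bar\mu$. By \eqref{clatt}, $\dot\eta=-\delta\eta$. For small $\alpha$ and $|\xi|\le2\alpha$, condition \eqref{PE} holds with $d$ and $\bar\mu/2$. The last paragraph of Appendix \ref{app:wobble}, applied on intervals of length $\bar\Theta$, gives $\|\Psi(t,s)\|\le Ce^{-c(t-s)}$.

For small $\eps$, equation \eqref{clx} then shows that eventually $|x|\le C$. This replaces Step 2, and Step 3 is unchanged. Inequality \eqref{lyap} holds with $A=-k\pi_b$, and it applies at once in case (a) because $\psi\equiv0$. In Step 5 we drop the condition on $\eta$, replace \eqref{d2} by $\|\Delta\xi\|_\infty=|\Delta\xi(j)|$, and obtain \eqref{d3} from the above bound on $\Psi$.

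\medskip\noindent{\bf Case 2.} Fix a small $\rho>0$ and any $H>0$. Since \eqref{PE} fails, there are times $t_j$ and unit vectors $z_j$ with $\int_{t_j}^{t_j+H}|\pi_bz_j|\to0$. Along the curve $(R_r,v_r+\rho z_j,x_{c,r})$, the drag and the signals $V_1,V_2,m_{\mathcal B}$ differ from their reference values by $O(\rho|\pi_bz_j|)$. This curve therefore solves the closed loop up to a defect whose integral over $[t_j,t_j+H]$ tends to zero.

The closed-loop vector field is uniformly Lipschitz in a tube about the reference. By Gronwall's inequality, for large $j$ the solution that starts on the curve at time $t_j$ has $|v-v_r|\ge\rho/2$ at time $t_j+H$. Since $\rho$ is arbitrarily small and $H$ is arbitrary, the reference is not uniformly attractive. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:hover}}\label{app:hover}
Put $B=Re_3$, $\beta=B_3$, $\lambda=k/\ell\ge\lambda_0\triangleq k_0/\ell$, and
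\[
W\triangleq v+\ell B,\qquad Z\triangleq W_3,\qquad U\triangleq B^\top W .
\]
This shift along the thrust axis is a velocity analogue of the centre of oscillation used in \cite{mdp96}. Under \eqref{hoverlaw} we have $\Omega=\lambda\,e_3\times R^\top W$, and the drag cancels from $\dot W$:
\begin{equation}\label{WB}
\dot W=ge_3-TB,\qquad\dot B=\lambda(W-UB),\qquad T=h(Z-\ell\beta).
\end{equation}
As $\dot W$ is bounded, solutions are complete. Note that $T_{max}>g$. Choose $\bar T>T_{max}$ with $\ell>\bar T^2/(gk_0)$, and let $Z_0=\ell g/\bar T<\ell$.

\medskip\noindent{\bf Step 1: Eventually $Z\ge Z_0$.}
Fix $\beta_0\in(g/\bar T,\,g/T_{max})$ and suppose that $Z\le Z_0$. If $\beta\le\beta_0$, then $\dot Z=g-T\beta\ge g-T_{max}\beta_0>0$. If $\beta>\beta_0$, then $\dot Z\ge g-h(Z_0-\ell\beta_0)>0$, because $Z_0<\ell\beta_0$. So $Z\ge Z_0$ from some time $t_1$ on.

After $t_1$ we have $\dot\beta=\lambda Z>0$ whenever $\beta=0$. Hence either $\beta>0$ for all large $t$, or $\beta<0$ for all $t\ge t_1$.

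\medskip\noindent{\bf Step 2: Upright solutions converge.}
Assume $\beta>0$ and $Z\ge Z_0$. Put $q=\pi_{e_3}W/Z$ and $\tilde q=q-\pi_{e_3}B/\beta$. From \eqref{WB},
\[
Z\dot q=-gq+T\beta\,\tilde q,\qquad\dot{\tilde q}=\dot q-\frac{\lambda Z}{\beta}\,\tilde q .
\]
The function $L=\frac12(|q|^2+|\tilde q|^2)$ therefore satisfies
\[
Z\dot L=-g\Big|q-\frac{T\beta-g}{2g}\,\tilde q\Big|^2-\Big(\frac{\lambda Z^2}{\beta}-\frac{(T\beta+g)^2}{4g}\Big)|\tilde q|^2 .
\]
We have $g\le\bar TZ/\ell$. We also have $T\beta\le\bar TZ/\ell$: if $v_3\ge0$ then $\beta\le Z/\ell$, and otherwise $T\beta\le g$. So the last parenthesis is at least $Z_0^2\big(k_0/\ell-\bar T^2/(g\ell^2)\big)>0$. It follows that $\dot L\le-\mu L/Z$ for a constant $\mu>0$.

Since $\dot Z\le g$, the integral of $1/Z$ diverges and $L\to0$. Hence $\beta=(1+|q-\tilde q|^2)^{-1/2}\to1$. Moreover
\[
\dot Z=g-h(Z-\ell)+O(L),
\]
so $Z\to\ell$. Then $Z$ is bounded and $L$ decays exponentially. So does $Z-\ell$, because $h'(0)>0$. Thus $(B,v)\to(e_3,0)$ exponentially. The same relations for $\dot L$ and $\dot Z$ hold near $(B,W)=(e_3,\ell e_3)$ and give local exponential stability.

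\medskip\noindent{\bf Step 3: Inverted solutions form a null set.}
We show that the flow expands volume along them faster than the available volume can grow. The change of variables $(R,v)\mapsto(R,W)$ preserves the measure. Write the closed-loop vector field as $\lambda\mathcal X+\mathcal Y$, where $\mathcal X$ rotates $R$ with angular velocity $e_3\times R^\top W$ and $\mathcal Y=(ge_3-TB)^\top\partial_W$. Then
\[
\operatorname{div}\mathcal X=\sum_{i=1}^3e_i^\top\big(e_3\times(R^\top W\times e_i)\big)=-2U,\qquad\operatorname{div}\mathcal Y=-h'\beta .
\]
By Assumption \ref{hyp:hover}, $(\partial_t+\mathcal Y)\ln\lambda$ is bounded. Hence $\mathcal X\lambda=\frac{d}{dt}\ln\lambda+O(1)$ along solutions, and the divergence of the closed loop is $-2\lambda U+\frac{d}{dt}\ln\lambda+O(1)$. By Liouville's formula, the Jacobian $J(t)$ of the flow satisfies, for some constant $C$,
\begin{equation}\label{jac}
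J(t)\ge\frac{\lambda_0}{\lambda|_{t=0}}\,e^{-Ct}\,\Lambda(t)^{-2},\qquad\Lambda(t)\triangleq\exp\int_0^t\lambda U\,ds .
\end{equation}

Suppose that $\beta<0$ on $[t_1,\infty)$. Then $\dot Z\ge g$, and so $v_3\to+\infty$. By \eqref{WB}, the function $Q=-\Lambda\beta\in(0,\Lambda]$ satisfies
\[
\dot Q=-\lambda Z\Lambda\le-\lambda_0\,g\,(t-t_1)\,Q .
\]
Consequently
\[
\lambda_0Z_0\int_t^{t+1}\Lambda\,ds\le Q(t)\le Q(t_1)\,e^{-\lambda_0g(t-t_1)^2/2}.
\]
Jensen's inequality and \eqref{jac} now give $t^{-3}\int_t^{t+1}J\,ds\to\infty$.

On the other hand, $\dot W$ is bounded. The image at time $t$ of any bounded open set of initial states therefore has volume $O(t^3)$. Hence the integral of $t^{-3}\int_t^{t+1}J\,ds$ over that set stays bounded. By Fatou's lemma, the initial states of inverted solutions form a null set. \hfill$\square$

\end{document}
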